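# When Two Agents Are Worse Than One: A Tight Analysis of Federated TD(0) Under Markovian Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated temporal difference learning, FedTD(0), each of $N$ agents takes $K$ local steps of size $\alpha$, and a server moves a fraction $\beta$ of the way to their average. The error that persists is usually attributed to sampling noise and to the mismatch $\Delta$ between the agents' environments and the true one. We ask whether *averaging itself* creates error, and show that under Markovian sampling it does. Let $H=1/(1-\gamma)$ be a large effective horizon. For $N\ge2$, $2\le K\le\sqrt H$ and $\alpha\le c/\sqrt H$, the worst-case long-run prediction error of tabular FedTD(0) is, up to universal constants,
$$\min\{H,\Delta H^2\}+H\sqrt{\alpha\beta/N}+\alpha H^{3/2}/\sqrt K .$$
No mixing time, coverage constant or number of states appears. The last term arises even in identical environments, and it shrinks when agents communicate less often. It is absent for a lone agent, for $K=1$, and under i.i.d. sampling. In particular, one agent can have error $O(H^{3/4})$ where any two or more, using the same step size, have the trivial error $\Theta(H)$. Rescaling one coordinate of each message removes the term.

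## 1 Introduction

Federated reinforcement learning (FedRL) pools the experience of several agents by averaging their value estimates. Averaging reduces noise. Its known cost is heterogeneity: agents in different environments pull the common estimate in different directions.

Beikmohammadi, Khirirat, Richtárik and Magnússon [1] study this trade-off for tabular FedTD(0). Their bound for Markovian sampling separates terms caused by model mismatch from a term caused by temporal dependence, which a small server step $\beta$ is meant to suppress. In their experiments the residual error is nearly the same under i.i.d. and Markovian sampling, and is insensitive to $K$.

This suggests that collaboration is harmless once mismatch is removed. Our question is: *can agents in the same environment become less accurate by averaging, and by how much?*

They can, by a polynomial factor in the horizon. A lone TD(0) learner benefits from a cancellation between consecutive updates along its trajectory. Periodic averaging interrupts this cancellation once per round.

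**Contributions.**

- We determine the **worst-case error floor of FedTD(0)** under Markovian sampling, jointly in $\Delta,\alpha,\beta,N,K$ and $H$ (Theorems 3 and 5). The upper bound holds at every finite time and needs no ergodicity assumption.
- We give an **explicit formula for the bias caused by averaging** (Theorem 4). It is proportional to $1-\beta/N$, so two agents already incur at least half of it. On a reversible chain, this makes **two agents polynomially worse than one** (Corollary 1).
- We show that a **one-coordinate correction** cancels this bias, with no extra samples, memory or communication.

## 2 Related Work

### 2.1 Single-agent TD Learning

Standard finite-time analyses of TD learning [2] handle Markovian data through a mixing time [3, 4]. For the tabular case, Peng [5] recently obtained near-minimax last-iterate rates whose statistical term is free of the mixing time. Constant steps and Markovian noise are known to produce a bias of order $\alpha$, with a chain-dependent coefficient [6, 7]. Some bias in FedTD(0) is therefore expected. What we add is its worst-case size and its amplification by averaging.

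Our proofs borrow several ideas. Telescoping a quadratic potential along a trajectory goes back to Schapire and Warmuth [8]. The splitting of the TD drift into a squared error and a Dirichlet form is from [9, 10]. The variance estimate in Lemma 1 is a form of the total-variance argument of [11]. Time reversal, used in Theorem 6, also plays a central role in [5, 6].

### 2.2 Federated Algorithms

**Homogeneous environments.** Linear speedup under Markovian sampling is proved in [12, 13, 14]. These are upper bounds, for small enough steps or target errors, with mixing-dependent conditions or higher-order terms. In federated optimization, local steps can cause bias with identical clients and independent noise [15, 16]. That effect comes from non-quadratic objectives, whereas TD updates are affine.

**Heterogeneous environments.** Convergence guarantees are given in [1, 17, 18, 19, 20, 21]. The results closest to ours are the exact bias formulas and lower bounds for local training in [17, 18, 19, 20], all of which are driven by heterogeneity. For example, the bias computed in [18] vanishes for identical agents. To our knowledge, no earlier result determines the error floor under Markovian sampling up to constants, or separates one agent from several identical ones as Corollary 1 does.

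## 3 Model and Background

**Value function.** A fixed policy induces a kernel $P$ on a finite set $\mathcal S$ and a reward $r:\mathcal S\to[0,1]$. We take $\gamma\in[1/2,1)$ and $H=1/(1-\gamma)$. The target is the solution $V\in[0,H]^{\mathcal S}$ of $V=r+\gamma PV$. Agent $i$ interacts with a kernel $P_i$.

**Assumption 1.** For some $\Delta\in[0,1]$, we have $\|P_i(s,\cdot)-P(s,\cdot)\|_{\rm TV}\le\Delta$ for all $i$ and $s$.

The spectral-norm bound $\|P_i-P\|_2\le\Delta_2$ used in [1] implies this with $\Delta=\min\{1,\sqrt{|\mathcal S|}\Delta_2/2\}$.

**Sampling regimes.** Agents observe transitions $(s_k,s_k')$ independently of one another.

- Under *i.i.d. sampling*, the transitions are independent, $s_k$ follows a stationary distribution of $P_i$, and $s_k'\sim P_i(s_k,\cdot)$.
- Under *Markovian sampling*, $s_k'=s_{k+1}$. Each agent follows one trajectory of $P_i$ through all rounds, from an arbitrary initial state.

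**Prediction error.** Let $V^{(t)}$ be the server's table in round $t$, and let $s_i^{(t,k)}$, $0\le k<K$, be the states that agent $i$ updates in that round. We measure error at these states:
$$\mathcal R_T^2=\frac1{NTK}\sum_{i=1}^N\sum_{t<T}\sum_{k<K}\mathrm E\big[(V^{(t)}-V)(s_i^{(t,k)})^2\big],\qquad \mathcal R=\limsup_{T\to\infty}\mathcal R_T .$$
The *signed error* $\bar e_T$ is the same average without the square, so $|\bar e_T|\le\mathcal R_T$. Lower bounds on $\mathcal R_T$ also apply to the root-mean-square sup-norm error.

Throughout, $c>0$ is a sufficiently small universal constant. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide universal constants only.

## 4 Single-Agent TD(0)

TD(0) adds $\alpha[r(s)+\gamma V^{(t)}(s')-V^{(t)}(s)]$ to the entry at $s$. In our notation it is the case $N=K=\beta=1$. We record a baseline in the spirit of [8].

**Theorem 1 (Single-agent, both regimes).** Under Assumption 1, if $\alpha\le c$ and $V^{(0)}\in[0,H]^{\mathcal S}$, then
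$$\mathcal R_T\lesssim\sqrt{|\mathcal S|H^3/(\alpha T)}+\Delta H^2+H\sqrt\alpha .$$

*Remark 1.* The cancellation along a trajectory can be seen directly. Put
$$\Phi_t=\sum_sV^{(t)}(s)-\gamma\alpha V^{(t)}(s_t).$$
Substituting the update gives, on every path,
$$\Phi_{t+1}-\Phi_t=\alpha\big[r(s_t)-V^{(t)}(s_t)/H\big]\big(1-\gamma\alpha\mathbf 1\{s_{t+1}=s_t\}\big).$$
Since $\Phi_t$ is bounded, the long-run average prediction is within $\alpha H$ of $H$ times the average reward. The potential $\Phi_t$ weights the agent's *current state* differently from all others. Plain averaging ignores this weight.

## 5 Extension to FedTD(0)

Algorithm 1 with $\theta=0$ is FedTD(0) as defined in [1]. The parameter $\theta$ is our correction, and is used only under Markovian sampling.

> **Algorithm 1: FedTD(0) with correction $\theta$**
>
> **Input:** $\alpha\in(0,1)$, $\beta\in(0,1]$, $\theta\in[0,1]$, $V^{(0)}\in[0,H]^{\mathcal S}$.
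>
> In each round $t=0,\dots,T-1$:
> 1. Each agent $i$ sets $W_0=V^{(t)}$ and, for $k=0,\dots,K-1$, computes
> $$\delta_k=r(s_k)+\gamma W_k(s_k')-W_k(s_k),\qquad W_{k+1}=W_k+\alpha\delta_k\mathbf 1_{s_k}.$$
> 2. It forms $W_K-V^{(t)}$, multiplies the entry at its current state $s_K$ by $1-\theta\gamma\alpha$, and sends the result $u^i$.
> 3. The server sets $V^{(t+1)}=V^{(t)}+\frac\beta N\sum_iu^i$.

We write
$$\lambda=\frac\beta N,\qquad \epsilon=\alpha(K+\sqrt H),\qquad E_T=\sqrt{\frac{|\mathcal S|H^3}{\alpha\beta KT}} .$$

### 5.1 Analysis for the I.I.D. Setting

**Theorem 2 (Federated, i.i.d. sampling).** Under Assumption 1, if $\theta=0$ and $\alpha K\le c$, then
$$\mathcal R_T\lesssim E_T+\Delta H^2+H\sqrt{\alpha\beta/N}.$$

*Remark 2.* Without mismatch, the error floor tends to zero as $N\to\infty$ or $\beta\to0$. Local steps add nothing to the bound.

### 5.2 Analysis for the Markovian Setting

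**Theorem 3 (Federated, Markovian sampling, upper bound).** Let $\kappa=|1-\theta-\beta/N|$ if $K\ge2$, and $\kappa=0$ if $K=1$. Under Assumption 1, if $\epsilon\le c$, then
$$\mathcal R_T\lesssim E_T+\Delta H^2+H\sqrt{\frac{\alpha\beta}N}+\alpha H\sqrt K+\kappa\,\frac{\alpha H^{3/2}}{\sqrt K}.$$

*Remark 3.* The last term vanishes for a lone agent with $\beta=1$ and $\theta=0$. For any $N$ and $\beta$, it vanishes under the choice $\theta=1-\beta/N$, which requires no knowledge of the environment.

The next result identifies the source of that term. For a stationary distribution $\pi$ of $P$, define
$$B_K=\sum_{j=1}^K\mathrm E_\pi\Big[\big(r(s_0)+\gamma V(s_1)-V(s_0)\big)\mathbf 1\{s_j=s_0\}\Big].$$
This is the covariance between a TD error and the number of returns, within $K$ steps, to the state it updated.

**Theorem 4 (Federated, Markovian sampling, signed error).** Let $P_i=P$ for all $i$, and let the agents start independently from $\pi$. If $K\le H$ and $\epsilon\le c$, then
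$$\limsup_{T\to\infty}\left|\bar e_T-\gamma\Big(1-\theta-\frac\beta N\Big)\frac{\alpha H}{K}B_K\right|\lesssim\alpha H\Big(1+\sqrt{\epsilon H/K}\Big).$$

Section 6 gives a chain with $B_K\gtrsim\sqrt{KH}$. This leads to the main result.

**Theorem 5 (Federated, Markovian sampling, tightness).** Let $\theta=0$, $\beta/N\le1/2$, $2\le K\le cH$ and $\epsilon\le c$.

(a) There is an irreducible, aperiodic, reversible chain with a reward, depending only on $K$ and $H$, on which identical agents started in stationarity have
$$\mathcal R\ge\liminf_{T\to\infty}\bar e_T\gtrsim\alpha H^{3/2}/\sqrt K .$$

(b) Suppose also that $K\le\sqrt H$ or $\alpha KN\le\beta$. Then the supremum over all instances and initial conditions satisfying Assumption 1 is
$$\sup\mathcal R\;\asymp\;\min\{H,\Delta H^2\}+H\sqrt{\frac{\alpha\beta}N}+\frac{\alpha H^{3/2}}{\sqrt K}.$$

**Corollary 1 (Two agents are worse than one).** Let $H$ be large, $K=2$, $\beta=1$ and $\alpha=c/(2+\sqrt H)$. On the chain of Theorem 5(a), with no mismatch, FedTD(0) has $\mathcal R\lesssim H^{3/4}$ for $N=1$, and $\mathcal R\asymp H$ for every $N\ge2$. The bound $\mathcal R\lesssim H^{3/4}$ holds for all $N$ if sampling is i.i.d., or if $K=1$, or if $\theta=1-1/N$.

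This follows by substitution in Theorems 2, 3 and 5(a).

*Remark 4.* For $2\le K\le\sqrt H$ and $\Delta=0$, the worst-case squared error decreases like $1/N$ only until $N\asymp\beta K/(\alpha H)$. With the correction, the bound of Theorem 3 keeps decreasing until $N\asymp\beta/(\alpha K)$, which is larger by the factor $H/K^2$.

When $K>\sqrt H$ and $N>\beta/(\alpha K)$, the term $\alpha H\sqrt K$ in Theorem 3 has no matching lower bound. We can remove it in the limit of many agents. This also gives a statement in the usual norm $\|f\|_\pi^2=\sum_s\pi(s)f(s)^2$.

**Theorem 6 (Federated, Markovian sampling, many agents).** In the setting of Theorem 4, let $P$ be irreducible and fix $\theta$. There are a table $V^\circ$ and instance-dependent numbers $q,C'>0$, all independent of $N$, $\beta$ and $t$, such that
$$\mathrm E\|V^{(t)}-V^\circ\|_\infty\le(1-\beta q)^tH+\frac{C'}{\sqrt N},\qquad \|V^\circ-V\|_\pi\lesssim\alpha H+(1-\theta)\frac{\alpha H^{3/2}}{\sqrt K}.$$
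For $\theta=0$ and $2\le K\le cH$, the worst case of $\|V^\circ-V\|_\pi$ is $\asymp\alpha H^{3/2}/\sqrt K$.

*Remark 5.* Theorem 4 of [1] cannot hold with its $\tau_\beta$ read as an ordinary mixing time of order $\log(1/\beta)$. Without mismatch, its right side at $t=\lceil\beta^{-3/2}\rceil$ would tend to zero with $\beta$, uniformly in $N$. For large $N$, however, these iterates approach $V^\circ$, which differs from $V$ on our chain. The recursion analyzed in [1] treats every coordinate as updated at each step, and so does not see $B_K$.

## 6 A Hard Instance

### 6.1 Setup

Let $2\le K\le H/5760$, and put
$$p=\frac1{60K},\qquad n=\Big\lfloor\sqrt{pH/96}\Big\rfloor,\qquad \mathcal S=\{0,\dots,4n-1\},\qquad r(x)=\mathbf 1\{x\ge2n\}.$$
The chain moves right with probability $2p$. It moves left with probability $4p$ from odd states and $p$ from even states. Otherwise it stays in place, as it also does when a move would leave $\mathcal S$. It is reversible, with $\pi(x)=1/(3n)$ for even $x$ and $\pi(x)=1/(6n)$ for odd $x$.

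**Proposition 1.** For this instance, $B_K\ge K(n/7680-2)$.

### 6.2 Discussion

**Why the bias accumulates.** The stationary law is nearly uniform, and the chain has no net drift. Still, a move to the right is more likely to be undone quickly than a move to the left, once edges are weighted by the flow of value across them. Positive TD errors are therefore followed by more returns than negative ones. The design is borrowed from Brownian ratchets [22], where an asymmetric periodic medium turns periodic forcing into a current. Here the server supplies the forcing.

**Why short horizons hide it.** The new term exceeds the single-agent scale $\alpha H$ of Remark 1 by the factor $\sqrt{H/K}$. The comparison of sampling regimes in [1] uses $H=K=5$, where this factor is one. Our constants are not optimized, and the separation is a statement about long horizons.

## 7 Conclusion

Periodic averaging is a source of error in FedTD(0), separate from mismatch and noise. Its worst-case size is $\alpha H^{3/2}/\sqrt K$, two agents suffice to produce it, and rescaling one coordinate removes it.

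Our results concern the error floor for $\alpha(K+\sqrt H)\le c$, and we have not optimized the transient $E_T$. We leave open whether $\alpha H\sqrt K$ can be replaced by $\alpha H$ for every finite $N$, and what happens when $\alpha K$ is large.

## A Notation

Draw a round $t<T$ and an agent $i$ uniformly, independently of the data. The expectation $\mathbb E$ includes these draws. We drop the indices $t,i$ and use a superscript $j$ for agent $j$. The $\sigma$-field $\mathcal F$ contains $t$, $i$ and the history up to the start of round $t$.

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and set
$$\|X\|=(\mathbb E|X|^2)^{1/2},\qquad \mathrm{Av}[X_k]=\frac1K\sum_{k=0}^{K-1}\mathbb EX_k .$$
The server error, server increment and local increments are
$$e=V^{(t)}-V,\qquad \Theta=V^{(t+1)}-V^{(t)}=\lambda\sum_ju^j,\qquad \eta_k=W_k-V^{(t)}.$$
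The TD error splits as $\delta_k=\zeta_k+\rho_k+d_k+g_k$, where
$$\zeta_k=\gamma\big(V(s_k')-P_iV(s_k)\big),\qquad \rho_k=\gamma\big((P_i-P)V\big)(s_k),$$
$$d_k=\gamma e(s_k')-e(s_k),\qquad g_k=\gamma\eta_k(s_k')-\eta_k(s_k).$$
The $\zeta_k$ are martingale differences, and $|\rho_k|\le\Delta H$. Put
$$Z_k=\sum_{l<k}\zeta_l\mathbf 1_{s_l},\quad Z=Z_K,\quad \sigma^2=\mathrm{Av}[\zeta_k^2],\quad m=\max_{k\le K}\|\eta_k\|,\quad \tau=E_T^2/H .$$
For a table $f$, let $R_f^2=\mathrm{Av}[f(s_k)^2]$ and $G_f^2=\mathrm{Av}[(f(s_k')-f(s_k))^2]$. Write $R=R_e=\mathcal R_T$, $G=G_e$, and
$$Q^2=R^2/H+\gamma G^2/2,\qquad D=Q+\Delta H+\alpha\sqrt{KH}.$$
Then $R\le\sqrt HQ$, $G\le2Q$, and $\mathrm{Av}[d_k^2]^{1/2}\le\gamma G+R/H\le\sqrt2Q$. Terms written $o(1)$ vanish as $T\to\infty$ with everything else fixed.

## B Basic Inequalities

Expanding squares gives
$$Q^2=-\mathrm{Av}[e(s_k)d_k]+\tfrac\gamma2\,\mathrm{Av}\big[e(s_k')^2-e(s_k)^2\big].\tag{1}$$
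Under Markovian sampling each round starts where the previous one ended. So for bounded $\phi$,
$$\mathbb E\,\phi(e,s_0)=\mathbb E\,\phi(e+\Theta,s_K)+O(\sup|\phi|/T).\tag{2}$$

**Lemma 1.** All local and server tables lie in $[0,H]^{\mathcal S}$, and $|\delta_k|\le1$ whenever $s_k'=s_k$. If $\Delta H\le1$, and either $KT\ge H$ or sampling is stationary, then $\sigma^2\le5H$.

*Proof.* Every update, including the correction, is a convex combination of numbers in $[0,H]$. If $s_k'=s_k$, then $\delta_k=r(s_k)-W_k(s_k)/H\in[-1,1]$.

Next, square the identity $\gamma V(s_k')=(V-r)(s_k)+\zeta_k+\rho_k$. Since $0\le V-r\le H$ and $(V-r)^2\ge V^2-2H$,
$$\mathbb E\zeta_k^2\le\mathbb E(\zeta_k+\rho_k)^2\le\mathbb E\big[V(s_k')^2-V(s_k)^2\big]+2H+2\Delta H^2 .$$
The first term on the right is zero under stationarity. Along a trajectory its average telescopes to at most $H^2/(KT)$. ∎

Since $R\le H$, Theorems 1–3 are trivial if $\Delta H>1$ or $KT<H$. We therefore assume $\Delta H\le1$ and $\sigma^2\le5H$ from now on.

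Telescoping $|e|^2$ over rounds, and using $\mathbb E\langle e,\Theta\rangle=\beta\,\mathbb E\langle e,u\rangle$, gives
$$-\frac{\mathbb E\langle e,u\rangle}{\alpha K}=\frac{\|\Theta\|^2}{2\alpha\beta K}+O(\tau).\tag{3}$$

**Lemma 2.** If $\alpha K\le1/4$, then:

(a) $m\lesssim\alpha\sqrt{KH}+\alpha K(Q+\Delta H)\le D$.

(b) $\|\eta_K-\alpha Z\|+\|u-\alpha Z\|\lesssim\alpha KD$.

(c) $\|\Theta-\alpha\lambda\sum_jZ^j\|\lesssim\alpha\beta KD$, and $\|\alpha\lambda\sum_jZ^j\|^2=\alpha^2\beta\lambda K\sigma^2$.

*Proof.* The vectors $\zeta_k^j\mathbf 1_{s_k^j}$ are orthogonal in $L^2$ across $j$ and $k$. This gives $\|Z_k\|\le\sqrt K\sigma$ and the equality in (c). The triangle inequality gives
$$\|\eta_k-\alpha Z_k\|\le\alpha K(\Delta H+\sqrt2Q+2m).$$
Absorbing $2\alpha Km\le m/2$ proves (a). Then (b) follows, because $\|u-\eta_K\|\le\alpha m$. Jensen's inequality over agents gives the first part of (c). ∎

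**Lemma 3.** Under Markovian sampling, let $h_k=\eta_k(s_k)$. For every $\mathcal F$-measurable table $f$,
$$\frac{\mathbb E\langle f,u\rangle}{\alpha K}=\mathrm{Av}[f(s_k)(\rho_k+d_k)]+\frac{\gamma(1-\theta)}K\mathbb E[f(s_K)h_K]+O\big(G_fm+R_f(m/H+\alpha)\big).$$

*Proof.* We have $\langle f,u\rangle=\alpha\sum_kf(s_k)\delta_k-\theta\gamma\alpha f(s_K)h_K$, and $\mathbb E[f(s_k)\zeta_k]=0$. The numbers $\eta_k(s_{k+1})$ and $h_{k+1}$ differ only if $s_{k+1}=s_k$, and then by at most $\alpha$ (Lemma 1). Hence, pathwise,
$$g_k=\gamma h_{k+1}-h_k+O(\alpha)=\gamma(h_{k+1}-h_k)-h_k/H+O(\alpha).\tag{4}$$
Since $h_0=0$, summation by parts gives
$$\sum_kf(s_k)(h_{k+1}-h_k)=f(s_K)h_K-\sum_k\big(f(s_{k+1})-f(s_k)\big)h_{k+1}.$$
Apply Cauchy–Schwarz with $\|h_k\|\le m$. ∎

The next lemma compares the agent's own change at its current state with the server's change there.

**Lemma 4.** Under Markovian sampling with $\alpha K\le1/4$, let $X=(1-\theta)h_K-\Theta(s_K)$. For every $\mathcal F$-measurable table $f$,
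$$\mathbb E[f(s_K)X]=(1-\theta-\lambda)\,\alpha\,\mathbb E[f(s_K)Z(s_K)]+O\big(\alpha KD\|f(s_K)\|\big).$$

*Proof.* By Lemma 2(b,c), up to an error of norm $O(\alpha KD)$,
$$X=(1-\theta-\lambda)\alpha Z(s_K)-\alpha\lambda\sum_{j\ne i}Z^j(s_K).$$
For $j\ne i$, the vector $Z^j$ has mean zero given $\mathcal F$ and the path of agent $i$. ∎

## C Proofs of the Main Results

### C.1 Proof of Theorem 1

Here $g_0=0$ and $\Theta=u=\alpha\delta_0\mathbf 1_{s_0}$, with $\|\delta_0\|^2\lesssim H+Q^2$. By (1) and (3),
$$Q^2\le O\big(\tau+\alpha H+\alpha Q^2\big)+R\Delta H+\tfrac\gamma2\mathbb E\big[e(s_0')^2-e(s_0)^2\big].$$
The last term is zero under i.i.d. sampling. Under Markovian sampling, Lemma 1 gives $|\Theta(s_1)|\le\alpha$, so (2) bounds it by $\alpha(R+G)+O(\tau)$.

Absorbing $\alpha Q^2$ gives $Q\lesssim\sqrt\tau+\Delta H^{3/2}+\sqrt{\alpha H}$. Finally, $R\le\sqrt HQ$. ∎

### C.2 Proof of Theorem 2

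*Step 1) Bound the conditional mean increments.* Let $\bar\eta_k=\mathbb E[\eta_k\mid\mathcal F]$ and $\bar m=\max_k\|\bar\eta_k\|$. Given $\mathcal F$, the pair $(s_k,s_k')$ is independent of $\eta_k$. So $\eta_k$ can be replaced by $\bar\eta_k$ in $\mathbb E[g_k\mathbf 1_{s_k}\mid\mathcal F]$. Hence $\bar m\le\alpha K(\Delta H+\sqrt2Q+2\bar m)$, and
$$\bar m\lesssim\alpha K(Q+\Delta H).$$

*Step 2) Bound the drift and the noise.* Given $\mathcal F$, the states $s_k$ and $s_k'$ have the same law. So the last term of (1) vanishes, and
$$|\mathrm{Av}[e(s_k)g_k]|=\big|\mathrm{Av}[(\gamma e(s_k)-e(s_k'))\bar\eta_k(s_k')]\big|\le\sqrt2Q\bar m .$$
The messages are independent given $\mathcal F$, so $\|\Theta\|^2\le\beta^2\bar m^2+\beta\lambda m^2$.

*Step 3) Combine.* By (1), (3) and Lemma 2(a),
$$Q^2\lesssim\tau+\alpha\lambda H+\alpha K(Q+\Delta H)^2+Q\Delta H^{3/2}.$$
For $\alpha K\le c$, this gives $Q\lesssim\sqrt\tau+\Delta H^{3/2}+\sqrt{\alpha\lambda H}$. ∎

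### C.3 Proof of Theorem 3

*Step 1) Derive the energy inequality.* The last term of (1) telescopes within the round. Applying (2) and dropping $-\Theta(s_K)^2\le0$,
$$\frac\gamma{2K}\mathbb E\big[e(s_K)^2-e(s_0)^2\big]\le-\frac\gamma K\mathbb E[e(s_K)\Theta(s_K)]+O(\tau).$$
Combining this with (1), (3) and Lemma 3 for $f=e$ gives
$$Q^2\le\frac{\|\Theta\|^2}{2\alpha\beta K}+\frac\gamma K\mathbb E[e(s_K)X]+O\big(\tau+Q(\Delta H^{3/2}+m+\alpha\sqrt H)\big).\tag{5}$$
By Lemma 2(c), the first term is $O(\alpha\lambda H+\alpha KD^2)$.

*Step 2) Bound the boundary term.* Some $k<K$ has $\|e(s_k)\|\le R$. The triangle inequality along the path then gives $\|e(s_K)\|\le R+KG$.

We always have $\|Z(s_K)\|\le\sqrt{5KH}$. If $K=1$, then also $|Z(s_1)|=|\zeta_0|\mathbf 1\{s_1=s_0\}\le2$, because $\zeta_0+\rho_0=r(s_0)-V(s_0)/H$ on that event. Lemma 4 therefore gives
$$\frac{|\mathbb E[e(s_K)X]|}K\lesssim Q\Big(1+\frac{\sqrt H}K\Big)\big(\kappa\alpha\sqrt{KH}+\alpha+\alpha KD\big)\lesssim Q\Big(\frac{\kappa\alpha H}{\sqrt K}+\alpha\sqrt{KH}\Big)+\epsilon D^2 .$$

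*Step 3) Absorb.* By Lemma 2(a), $Qm\lesssim Q\alpha\sqrt{KH}+\epsilon D^2$. Thus (5) becomes
$$Q^2\lesssim\tau+\alpha\lambda H+\epsilon D^2+Q\Big(\Delta H^{3/2}+\alpha\sqrt{KH}+\frac{\kappa\alpha H}{\sqrt K}\Big).$$
Since $D^2\le3(Q^2+\Delta^2H^2+\alpha^2KH)$ and $\epsilon\le c$,
$$Q\le D\lesssim\sqrt\tau+\Delta H^{3/2}+\sqrt{\alpha\lambda H}+\alpha\sqrt{KH}+\frac{\kappa\alpha H}{\sqrt K}.\tag{6}$$
Multiplying by $\sqrt H$ proves the theorem. ∎

### C.4 Proof of Theorem 4

*Step 1) Bound the remainders.* For $\Delta=0$ and large $T$, (6) and Lemma 2(a) give
$$D\lesssim\sqrt{H/K}\,\big(\sqrt{\alpha\lambda K}+\epsilon\big)\lesssim\sqrt{\epsilon H/K},\qquad m\lesssim\alpha\sqrt{KH}\le\alpha H .\tag{7}$$

*Step 2) Test against the constant table.* Apply Lemma 3 with $f\equiv1$. Its left side is $o(1)$, because $\beta\,\mathbb E\langle1,u\rangle=\mathbb E\langle1,\Theta\rangle$ telescopes. By (2),
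$$\mathrm{Av}[d_k]=-\frac{\bar e_T}H+\frac\gamma K\mathbb E[e(s_K)-e(s_0)]=-\frac{\bar e_T}H-\frac\gamma K\mathbb E\,\Theta(s_K)+o(1).$$
Therefore $\bar e_T=\gamma(H/K)\,\mathbb EX+O(m+\alpha H)+o(1)$.

*Step 3) Identify the main term.* By stationarity,
$$\mathbb EZ(s_K)=\sum_{l<K}\mathbb E\big[\zeta_l\mathbf 1\{s_K=s_l\}\big]=B_K .$$
Lemma 4 gives $\mathbb EX=(1-\theta-\lambda)\alpha B_K+O(\alpha KD)$. Now apply (7). ∎

### C.5 Proof of Proposition 1

*Step 1) Write $B_K$ as a sum over edges.* For $0\le x\le4n-2$, define
$$w_x=\pi(x)P(x,x+1),\qquad I_x=\gamma w_x\big(V(x+1)-V(x)\big),$$
$$a_x=\sum_{j=1}^{K-1}\big[P^j(x+1,x)-P^j(x,x+1)\big].$$
The TD error in $B_K$ differs from $\gamma(V(s_1)-V(s_0))$ by $r(s_0)-V(s_0)/H\in[-1,1]$. Pairing the two directions of each edge by reversibility gives
$$B_K\ge\sum_xI_xa_x-K .$$

*Step 2) Bound $I_x$.* The Bellman equation reads $\gamma(PV-V)=V/H-r$. Summing it against $\pi$ over $\{0,\dots,x\}$ gives
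$$I_x=\sum_{y\le x}\pi(y)\big(V(y)/H-r(y)\big).$$
In particular $|I_x|\le1$. As $w_x\ge p/(3n)$ and $\gamma\ge1/2$, the oscillation of $V$ is at most $24n^2/p\le H/4$.

The $\pi$-mean of $V$ is $H/2$. So $V/H-r\ge1/4$ on the left half of $\mathcal S$, and $V/H-r\le-1/4$ on the right half. Since $V/H-r$ has $\pi$-mean zero, every $I_x$ is nonnegative. Moreover,
$$J:=\sum_{x\text{ even}}I_x\ge\frac14\sum_{j=0}^{n-1}\Big(\frac j{2n}+\frac1{3n}\Big)\ge\frac n{16}.$$
From $I_x\le I_{x-1}+\pi(x)$ we also get $\sum_{x\text{ odd}}I_x\le J+1/3$.

*Step 3) Bound $a_x$.* For neighbors $x,y$ and $1\le j\le K$,
$$0.9\,jP(x,y)\le jP(x,y)(1-6p)^{j-1}\le P^j(x,y)\le jP(x,y).$$
The lower bound counts paths with exactly one move. The upper bound holds because every path from $x$ to $y$ uses the transition $x\to y$.

Let $\nu=\binom K2p=(K-1)/120$. Then $a_x\ge(3.6-2)\nu$ for even $x$, and $a_x\ge(0.9-2)\nu$ for odd $x$. Hence
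$$\sum_xI_xa_x\ge\nu\big(1.6J-1.1(J+1/3)\big)\ge\nu(n/32-1).$$
The claim follows from $K/240\le\nu\le K$. ∎

### C.6 Proof of Theorem 5

Write $L=\alpha H^{3/2}/\sqrt K$ and $M=H\sqrt{\alpha\lambda}$.

*Step 1) Prove (a).* In Section 6, $n\asymp\sqrt{H/K}$. For $K\le cH$, Proposition 1 gives $B_K\gtrsim\sqrt{KH}$. Since $\gamma(1-\lambda)\ge1/4$, the main term in Theorem 4 is $\gtrsim L$. Its remainder is $O\big((\sqrt{K/H}+\sqrt\epsilon)L\big)$, which is at most half the main term for small $c$.

*Step 2) Prove the upper bound in (b).* If $K\le\sqrt H$, then $\alpha H\sqrt K\le L$. If $\alpha K\le\lambda$, then $\alpha H\sqrt K\le M$. Use Theorem 3 and $\mathcal R\le H$.

It remains to attain the mismatch term and $M$.

*Step 3) Attain the mismatch term.* Take states $\{0,1\}$ with $r(x)=x$. Under $P$, state $1$ is absorbing and $0$ moves to $1$ with probability $\Delta$. Let $P_i=I$, start all agents at $0$, and set $V^{(0)}=0$. The table never changes, so
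$$\mathcal R=V(0)=H\,\frac{\gamma\Delta H}{1+\gamma\Delta H}\ge\tfrac14\min\{H,\Delta H^2\}.$$

*Step 4) Attain $M$ in Euclidean norm.* Let $c_1\le1$ be a small universal constant. If $L>c_1M$, part (a) suffices, so assume $L\le c_1M$. Either hypothesis of (b) then gives $\alpha K\le\lambda$. By (6), $D\lesssim\sqrt{\alpha\lambda H}$ for $\Delta=0$ and large $T$.

Take states $\pm1$, switching probability $1/H$, reward $r(s)=(1+s)/2$, and identical stationary agents. Then $V(1)-V(-1)=H/(1+2\gamma)$, so $\sigma^2\gtrsim H$. By Lemma 2(c) and $\alpha K\le c$,
$$\|\Theta\|\ge\alpha\sqrt{\beta\lambda K}\,\sigma-O(\alpha\beta KD)\gtrsim\alpha\sqrt{\beta\lambda KH}.$$
The conditional mean of $\delta_k$ given the past is $((\gamma P-I)(e+\eta_k))(s_k)$, and $\gamma P-I$ has operator norm at most $3/H$. So (3) gives
$$\alpha\lambda H\lesssim\|e\|(\|e\|+m)/H+o(1).$$
By (7), $m\lesssim L\le M$. Hence $\|e\|\gtrsim M$ for large $T$, with a constant independent of $c_1$.

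*Step 5) Pass to the prediction error.* Put $\psi(e)=e(1)^2-e(-1)^2$, so that
$$R^2=\tfrac12\|e\|^2+\tfrac12\mathrm{Av}[\psi(e)s_k].$$
The conditional mean of $s_{k+1}-s_k$ is $-2s_k/H$. Together with (2), this gives
$$\frac{2K}H\mathrm{Av}[\psi(e)s_k]=\mathbb E[\psi(e)(s_0-s_K)]=\mathbb E\big[(\psi(e+\Theta)-\psi(e))s_K\big]+o(1).$$
Since $\|\Theta\|\le m$ and $Hm/K\lesssim L$,
$$|\mathrm{Av}[\psi(e)s_k]|\le\frac H{2K}m(2\|e\|+m)+o(1)\lesssim c_1\|e\|^2 .$$
For small $c_1$ we obtain $R\ge\|e\|/2\gtrsim M$. ∎

### C.7 Proof of Theorem 6

*Step 1) Construct $V^\circ$.* For a fixed path, the map $v\mapsto v+u$ from the received table to the corrected local table is affine and monotone, and preserves $[0,H]^{\mathcal S}$. The row sums of its linear part are found by running it from $v\equiv1$ with $r=0$. They are at most $1$, and the one at $s_{K-1}$ is at most $1-\alpha(1-\alpha)/H$.

The expected map $F$ over stationary paths is therefore a sup-norm contraction with modulus $1-q$, where $q=\alpha(1-\alpha)\min_s\pi(s)/H$. Let $V^\circ$ be its fixed point.

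In each round the agents' maps are i.i.d. with bounded coefficients. The expected supremum over $[0,H]^{\mathcal S}$ of the distance between their average and $F$ is thus at most $C''/\sqrt N$, with $C''$ depending on $|\mathcal S|$ and $H$. Hence
$$\mathrm E\|V^{(t+1)}-V^\circ\|_\infty\le(1-\beta q)\,\mathrm E\|V^{(t)}-V^\circ\|_\infty+\beta C''/\sqrt N ,$$
which proves the first claim.

*Step 2) Transfer the earlier estimates.* From now on consider one stationary round started from $V^\circ$. Then $e=b:=V^\circ-V$ and $\mathbb Eu=0$. The quantity $Q^2$ is the mean of a function that is Lipschitz in the bounded table $e$. Letting $T\to\infty$ and then $N\to\infty$ in (6) therefore gives $Q\lesssim\epsilon\sqrt{H/K}$ for this round. Lemma 2(a) then gives
$$m\lesssim\alpha\sqrt{KH},\qquad \mathrm{Av}[(d_k+g_k)^2]^{1/2}\lesssim\sqrt{H/K}.\tag{8}$$

*Step 3) Test against the adjoint solution.* Let $P^*$ be the time reversal of $P$, and let $U=(I-\gamma P^*)^{-1}b$. Then $\|U\|_\pi\le H\|b\|_\pi$. Identity (1), applied to $U$, gives $\gamma G_U^2/2\le\langle b,U\rangle_\pi$. Thus $G_U\le2\sqrt H\|b\|_\pi$.

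Define $\zeta_k^*=\gamma(U(s_k)-P^*U(s_{k+1}))$ and $\sigma_*=\|\zeta_k^*\|$. Since $P^*U(s_{k+1})=\mathbb E[U(s_k)\mid s_{k+1}]$,
$$\mathbb E[\zeta_k^*\mid s_{k+1}]=0,\qquad \sigma_*\le G_U,\qquad \gamma U(s_k)-U(s_{k+1})=\zeta_k^*-b(s_{k+1}).$$
Now expand $\mathbb E\langle U,u\rangle=0$. We have $\mathrm{Av}[U(s_k)d_k]=-\|b\|_\pi^2$. For the $g_k$ terms, use (4) and
$$\sum_kU(s_k)(\gamma h_{k+1}-h_k)=U(s_K)h_K+\sum_k\big(\gamma U(s_k)-U(s_{k+1})\big)h_{k+1}.$$
The result is
$$\|b\|_\pi^2\lesssim|\mathrm{Av}[\zeta_k^*h_{k+1}]|+\|b\|_\pi\Big(m+\alpha H+(1-\theta\gamma)\frac{Hm}K\Big).\tag{9}$$

*Step 4) Bound the remaining correlation.* Let $Y_l=\sum_{k=l}^{K-1}\zeta_k^*\mathbf 1_{s_{k+1}}$. Exchanging sums gives
$$\sum_k\zeta_k^*h_{k+1}=\alpha\sum_l\delta_lY_l(s_l).$$
Put $y_l=\mathbb E[Y_l\mid s_l]$ and $y_K=0$. By the Markov property,
$$y_l':=\mathbb E[Y_l\mid s_0,\dots,s_{l+1}]=\zeta_l^*\mathbf 1_{s_{l+1}}+y_{l+1}.$$
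The two summands are orthogonal, so $\|y_l'\|^2=\sigma_*^2+\|y_{l+1}\|^2$. Also $\|y_l'-y_l\|^2=\|y_l'\|^2-\|y_l\|^2$. Induction and telescoping give
$$\|y_l'\|^2\le K\sigma_*^2,\qquad \sum_l\|y_l'-y_l\|^2\le K\sigma_*^2 .$$
The variable $\delta_l$ depends only on $s_0,\dots,s_{l+1}$, and $\mathbb E[\zeta_ly_l(s_l)]=0$. Hence
$$\mathbb E[\delta_lY_l(s_l)]=\mathbb E[\zeta_l(y_l'-y_l)(s_l)]+\mathbb E[(d_l+g_l)y_l'(s_l)].$$
By Cauchy–Schwarz and (8),
$$|\mathrm{Av}[\zeta_k^*h_{k+1}]|\lesssim\alpha\sigma_*\big(\sigma+\sqrt K\sqrt{H/K}\big)\lesssim\alpha H\|b\|_\pi .$$

*Step 5) Conclude.* Insert this in (9), and use (8), $K\le H$ and $1-\theta\gamma\le1-\theta+1/H$. This gives the upper bound on $\|b\|_\pi$.

For the lower bound, let $N\to\infty$ in Theorem 5(a). By Step 1 the long-run signed error tends to $\sum_s\pi(s)b(s)$, which is at most $\|b\|_\pi$. ∎
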